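# Corrected quasi-monotone method for structure identification in stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularizers are meant to produce sparse or low-rank solutions, but the regularized quasi-monotone method of Kungurtsev and Shikhman can fail to recover this structure. For $\ell_1$-regularization with Gaussian noise, we prove that its iterates never discard a coordinate and its forecasts have the wrong support infinitely often. This holds for all control parameters that give the optimal error bound. We then add a proximal correction with a self-tuned threshold. The query points of the corrected method retain the optimal individual rate $\mathrm O(1/\sqrt{k+1})$ on nonsmooth convex problems, with the same leading constant. Almost surely, they also reach the active manifold of any partly smooth regularizer and stay on it, provided the solution is unique and nondegenerate and the expected loss is differentiable there. For $\ell_1$-regularization, no differentiability is needed.

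## 1 Introduction

Two properties are desirable in a stochastic method for regularized learning. The current iterate should be accurate whenever the method is stopped, which is known as individual convergence. It should also eventually have the structure of the solution, such as its support or rank, which is known as identification. The regularized quasi-monotone method (RQM) of Kungurtsev and Shikhman [1], which extends [2], has the first property at the optimal rate. It computes sparse forecasts and calls the oracle at their running average. We ask whether either of these two sequences identifies the structure and, if not, whether the query points of some method can have both properties.

The first answer is negative, and tuning the parameters does not help as long as the error bound stays optimal (Theorem 4). The second answer is positive. We correct each average by a short proximal step and keep an account of what the corrections have cost. The account determines how cautious the next correction is. This adds only a lower-order term to the error bound of [1] (Theorem 1). It yields identification for general convex regularizers if the expected loss is differentiable at the solution (Theorem 2 and Corollary 3). For the $\ell_1$-norm, the loss may also have a kink there (Theorem 3). We need only finite variance and no growth condition.

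The two properties have so far been studied separately. Optimal individual rates for averaged query points are proved in [1–5]. Nesterov's extrapolation gives this rate at proximal points [6], but these do not identify the support, as we note in Section 5. The plain projected subgradient method cannot attain the rate with any horizon-independent stepsize sequence [7]. Identification is known for regularized dual averaging [8–10], for variance-reduced methods [11, 12], and for a normal map method [13]. These results impose Lipschitz-type conditions on the gradient of the loss, and they do not provide the optimal individual rate on nonsmooth problems. The closest work is by Huang and Lee [14]. For a scheme nearly identical to (RQM), they prove identification by the forecasts on the event that the forecasts converge. For (RQM), that event has probability zero on the nondegenerate instances of Theorem 4. To our knowledge, the method below is the first whose query points provably have both properties.

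## 2 Corrected quasi-monotone method

The problem to be solved is
$$\min_x F(x)=\bar f(x)+g(x). \tag{1}$$
Here $\bar f:\mathbb R^n\to\mathbb R$ is convex. The function $g$ is proper, closed, and convex with convexity parameter $\sigma\ge0$ in a norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. Let $x_*$ be a solution. The loss is accessed through independent samples of $\xi$ and an oracle satisfying
$$\mathbb E\,w(x,\xi)\in\partial\bar f(x),\qquad \mathbb E\|w(x,\xi)\|_*^2\le G^2,\qquad x\in\operatorname{dom}g, \tag{2}$$
with known $G>0$. The prox-function $\Psi$ is closed. On $\operatorname{dom}g$ it is finite, nonnegative, and strongly convex with parameter $\beta>0$.

The control parameters are positive weights $a_k$ and positive nondecreasing sequences $\gamma_k,L_k,M_k,b_k$ with $M_k\ge G$ and $b_k\ge L_k$. We write
$$A_k=\sum_{i=0}^k a_i,\qquad r_k=\frac{L_k}{A_k},\qquad \delta_k=\frac{G^2}{M_k},\qquad [v]_M=v\min\left\{1,\frac{M}{\|v\|_*}\right\}.$$

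The correction is a localized form of Ekeland's variational principle [15]. Given $y_k\in\operatorname{dom}g$, a gradient estimate $h_k$, and a threshold $\varepsilon_k>0$, consider
$$\min_x\left\{\langle h_k,x\rangle+g(x)+\varepsilon_k\|x-y_k\|\ :\ \|x-y_k\|\le r_k\right\}. \tag{3}$$
We need only an approximate solution. By this we mean a pair $x_k$, $p_k\in\partial g(x_k)$, chosen measurably, such that
$$e_k=x_k-y_k,\qquad q_k=p_k+h_k,\qquad \nu_k=\|q_k\|_*$$
satisfy:

- **(C1)** $\|e_k\|\le r_k$ and $\langle q_k,e_k\rangle=-\nu_k\|e_k\|$.
- **(C2)** If $\nu_k<\varepsilon_k$, then $\|e_k\|\le r_k/(k+1)$.
- **(C3)** If $\nu_k>2\varepsilon_k$, then $\|e_k\|\ge r_k/2$.

Every exact solution of (3) provides such a pair. Indeed, the sum rule gives $p_k\in\partial g(x_k)$ such that $e_k$ minimizes $\langle q_k,e\rangle+\varepsilon_k\|e\|$ over $\|e\|\le r_k$.

An exact correction cannot increase $F$ if $h_k$ is within $\varepsilon_k$ of $\partial\bar f(x_k)$. The error of $h_k$ is unknown, so the method adjusts $\varepsilon_k$ through an account $Q_k$, in the manner of a virtual queue [16].

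> **Corrected Quasi-Monotone Method (CQM)**
>
> **0.** Put $x_0=\arg\min_x\{A_0g(x)+\gamma_0\Psi(x)\}$, $w_0=w(x_0,\xi_0)$, $s_0=a_0w_0$, $Q_0=0$. Repeat for $k\ge1$:
>
> **1.** Forecast $x_{k-1}^+=\arg\min_x\{\langle s_{k-1},x\rangle+A_kg(x)+\gamma_k\Psi(x)\}$.
>
> **2.** Average $y_k=(A_{k-1}x_{k-1}+a_kx_{k-1}^+)/A_k$.
>
> **3.** Correct $y_k$ to a pair $(x_k,p_k)$ satisfying (C1)–(C3), where
> $$h_k=\left[s_{k-1}/A_{k-1}\right]_G,\qquad \varepsilon_k=Q_{k-1}/b_k+2\delta_k.$$
>
> **4.** Query $w_k=w(x_k,\xi_k)$. Put $s_k=s_{k-1}+a_kw_k$ and $\hat w_k=[w_k]_{M_k}$.
>
> **5.** Charge $c_k=A_k\left(\langle\hat w_k+p_k,e_k\rangle+\delta_k\|e_k\|\right)$ and put $Q_k=\max\{0,Q_{k-1}+c_k\}$.

Omitting Steps 3 and 5 and setting $x_k=y_k$ gives (RQM).

For the Euclidean norm, Step 3 requires only the proximal map of $g$. For $\eta>0$, let
$$x(\eta)=\operatorname{prox}_{\eta g}(y_k-\eta h_k),\qquad \rho(\eta)=\|x(\eta)-y_k\|.$$
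Then $(y_k-x(\eta))/\eta-h_k\in\partial g(x(\eta))$, and this pair has $q_k=-e_k/\eta$. The function $\rho$ is nondecreasing and $\rho(\eta)/\eta$ is nonincreasing [17, Theorem 10.9]. Also, $\rho(0+)=0$.

Call $\eta$ *short* if $\varepsilon_k\eta\le\rho(\eta)\le r_k$. If $\eta$ is short and $2\eta$ is not, then $\rho(\eta)>r_k/2$ or $\rho(\eta)<2\varepsilon_k\eta$, so (C1)–(C3) hold. Starting from $\eta_0=r_k/((k+1)\varepsilon_k)$, there are three cases.

1. If $\rho(\eta_0)<\varepsilon_k\eta_0$, then $\eta_0$ itself gives (C1)–(C3).
2. If $\eta_0$ is short, bisect over the exponent $j$ in $2^j\eta_0$. No $\eta>(k+1)\eta_0$ is short, so this takes $\mathrm O(\ln\ln k)$ evaluations.
3. If $\rho(\eta_0)>r_k$, halve $\eta$ until it is short, which takes finitely many steps.

If $g$ is $K$-Lipschitz on its domain, then $\rho(\eta)\le(K+G)\eta$. With the parameters used below, the third case then cannot occur for large $k$.

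## 3 Convergence analysis

Let $\mathcal F_k$ be generated by $\xi_0,\dots,\xi_k$, and write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_{k-1}]$. Everything computed in Steps 1–3 is $\mathcal F_{k-1}$-measurable. Put $\bar w_k=\mathbb E_kw_k\in\partial\bar f(x_k)$. By (2),
$$\|\bar w_k-\mathbb E_k\hat w_k\|_*\le\mathbb E_k(\|w_k\|_*-M_k)_+\le\delta_k,\qquad m_k:=\|\mathbb E_k\hat w_k-h_k\|_*\le2G. \tag{4}$$

As in [1], we use
$$\varphi_k(s)=\max_x\{\langle s,x\rangle-A_kg(x)-\gamma_k\Psi(x)\},\qquad \mu_k=A_k\sigma+\gamma_k\beta.$$
The gradient of $\varphi_k$ is $1/\mu_k$-Lipschitz, and $\nabla\varphi_k(-s_{k-1})=x_{k-1}^+$. Inserting $x_{k-1}^+$ into the definition of $\varphi_{k-1}$ and using $(\gamma_k-\gamma_{k-1})\Psi\ge0$ gives
$$\varphi_k(-s_{k-1})\le\varphi_{k-1}(-s_{k-1})-a_kg(x_{k-1}^+). \tag{5}$$
Our bounds involve
$$B_k=\frac{G^2}{2}\sum_{i=0}^k\frac{a_i^2}{\mu_i},\qquad C_k=2Gb_k+6L_kM_k\ln(k+1),\qquad R_k=\gamma_k\Psi(x_*)+B_k+C_k.$$

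We first show that the account stays small on every instance.

**Lemma 1.** *We have $\mathbb EQ_k\le C_k$ for all $k$. Almost surely, for all large $k$,*
$$Q_k\le\max_{1\le i\le k}b_im_i+10L_kM_k\ln(k+1). \tag{6}$$

*Proof.* Put $\ell_k=A_k\|e_k\|\le L_k$. By (C1),
$$c_k=A_k\langle\hat w_k-h_k,e_k\rangle+(\delta_k-\nu_k)\ell_k\le3M_k\ell_k. \tag{7}$$
With $\zeta_k=A_k\langle\hat w_k-\mathbb E_k\hat w_k,e_k\rangle$, the equality in (7) gives
$$c_k\le(\zeta_k-\delta_k\ell_k)+\ell_k(m_k+2\delta_k-\nu_k).$$
If $\nu_k\ge\varepsilon_k$, the last term is at most $t_k(b_km_k-Q_{k-1})$, where $t_k=\ell_k/b_k\in[0,1]$. Otherwise it is at most $4GL_k/(k+1)$ by (C2).

Define $Z_0=P_0=0$ and
$$Z_k=\max\{0,Z_{k-1}+\zeta_k-\delta_k\ell_k\},\qquad P_k=\max_{1\le i\le k}b_im_i+4G\sum_{i=1}^k\frac{L_i}{i+1}.$$
In either case, $Q_{k-1}\le P_{k-1}+Z_{k-1}$ implies $Q_{k-1}+c_k\le P_k+Z_{k-1}+\zeta_k-\delta_k\ell_k$. By induction,
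$$Q_k\le P_k+Z_k\le\max_{1\le i\le k}b_im_i+4L_kM_k\ln(k+1)+Z_k.$$

Fix $k$ and put $\theta=1/(2L_kM_k)$. For $i\le k$ we have $\mathbb E_i\zeta_i=0$, $|\theta\zeta_i|\le1$, and $\mathbb E_i\zeta_i^2\le G^2\ell_i^2$. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_i\exp(\theta\zeta_i)\le\exp(\theta^2G^2\ell_i^2)\le\exp(\theta\delta_i\ell_i).$$
Hence $\mathbb E\exp(\theta Z_i)\le1+\mathbb E\exp(\theta Z_{i-1})$, and so $\mathbb E\exp(\theta Z_k)\le k+1$. Jensen's inequality gives $\mathbb EZ_k\le2L_kM_k\ln(k+1)$, which proves the first claim. Markov's inequality gives
$$\mathbb P\left(Z_k>6L_kM_k\ln(k+1)\right)\le(k+1)^{-2}.$$
The Borel–Cantelli lemma now proves (6). ∎

**Theorem 1.** *The iterates of (CQM) satisfy, for every $k\ge0$,*
$$\mathbb E[F(x_k)]-F(x_*)\le\frac{\gamma_k}{A_k}\Psi(x_*)+\frac{B_k}{A_k}+\frac{C_k}{A_k}.$$

*Proof.* We use a nonnegative version of the Lyapunov function from [1, 3]:
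$$V_k=A_k(F(x_k)-F(x_*))+\Delta_k,$$
$$\Delta_k=\varphi_k(-s_k)+\langle s_k,x_*\rangle+A_kg(x_*)+\gamma_k\Psi(x_*)\ge0.$$
Write $V_k-V_{k-1}=\mathrm I+\mathrm{II}$, where $\mathrm{II}=\Delta_k-\Delta_{k-1}$. The estimates below include $k=0$ if we set $x_{-1}^+=y_0=x_0$, $e_0=p_0=0$, and take all other quantities with index $-1$ to be zero.

**Estimation of I.** Step 2 gives $A_kx_k-A_{k-1}x_{k-1}=a_kx_{k-1}^++A_ke_k$. The subgradient inequality at $x_k$, applied toward $x_{k-1}$ and $x_*$, therefore yields
$$A_k\bar f(x_k)-A_{k-1}\bar f(x_{k-1})-a_k\bar f(x_*)\le a_k\langle\bar w_k,x_{k-1}^+-x_*\rangle+A_k\langle\bar w_k,e_k\rangle.$$
Since $g(x_k)\le g(y_k)+\langle p_k,e_k\rangle$ and $g$ is convex,
$$A_kg(x_k)-A_{k-1}g(x_{k-1})\le a_kg(x_{k-1}^+)+A_k\langle p_k,e_k\rangle.$$
By (4) and Step 5, $A_k\langle\bar w_k+p_k,e_k\rangle\le\mathbb E_kQ_k-Q_{k-1}$. Thus
$$\mathrm I\le a_k\langle\bar w_k,x_{k-1}^+-x_*\rangle+a_k\left(g(x_{k-1}^+)-g(x_*)\right)+\mathbb E_kQ_k-Q_{k-1}.$$

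**Estimation of II.** Smoothness of $\varphi_k$ gives
$$\varphi_k(-s_k)\le\varphi_k(-s_{k-1})-a_k\langle w_k,x_{k-1}^+\rangle+\frac{a_k^2}{2\mu_k}\|w_k\|_*^2.$$
Together with (5) and (2), this implies
$$\mathbb E_k\,\mathrm{II}\le-a_k\langle\bar w_k,x_{k-1}^+-x_*\rangle-a_k\left(g(x_{k-1}^+)-g(x_*)\right)+(\gamma_k-\gamma_{k-1})\Psi(x_*)+B_k-B_{k-1}.$$

Adding the two estimates shows that
$$W_k=V_k-Q_k-\gamma_k\Psi(x_*)-B_k$$
is a supermartingale with $\mathbb EW_0\le0$. Integrability follows by induction, because $V_k\ge0$ and each $Q_k$ is bounded by (7). Lemma 1 gives $\mathbb EV_k\le R_k$. Since $\Delta_k\ge0$, the theorem follows. ∎

This proof has two consequences that we use later. The maximal inequality $t\,\mathbb P(\max_{j\le k}W_j\ge t)\le\mathbb EW_0+\mathbb EW_k^-$ gives
$$\mathbb P\left(\max_{j\le k}(V_j-Q_j)\ge(1+t)R_k\right)\le\frac1t,\qquad t>0. \tag{8}$$
Next, strong convexity of the forecast subproblem and (5) give
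$$\frac{\mu_{k+1}}2\|x_k^+-x_*\|^2\le\Delta_k+\gamma_{k+1}\Psi(x_*)+a_{k+1}\left(g(x_*)-g(x_k^+)\right).$$
Here $g(x_*)-g(x_k^+)\le\bar f(x_k^+)-\bar f(x_*)\le G\|x_k^+-x_*\|$. By Young's inequality,
$$\frac{\mu_{k+1}}4\|x_k^+-x_*\|^2\le V_k+\gamma_{k+1}\Psi(x_*)+\frac{a_{k+1}^2G^2}{\mu_{k+1}}. \tag{9}$$
The same proofs give $\mathbb EV_k\le R_k$, (8), and (9) for (RQM), with $e_k=0$ and $Q_k=C_k=0$.

To obtain the optimal rate, fix $\alpha\in(0,1/6)$ and choose
$$a_k=1,\quad\gamma_k=\sqrt{k+1},\quad L_k=(k+1)^\alpha,\quad M_k=G(k+1)^\alpha,\quad b_k=(k+1)^{3\alpha}. \tag{10}$$

**Corollary 1.** *With the parameters (10), for every $k\ge0$,*
$$\mathbb E[F(x_k)]-F(x_*)\le\left(\Psi(x_*)+\frac{G^2}{\beta}\right)\frac1{\sqrt{k+1}}+\frac{3G}{\alpha(k+1)^{1-3\alpha}}.$$

*Proof.* From $\mu_i\ge\beta\sqrt{i+1}$ we get $B_k\le G^2\sqrt{k+1}/\beta$. Moreover, $L_kM_k=Gb_k(k+1)^{-\alpha}$ and $\ln t\le t^\alpha/(\mathrm e\alpha)$. Hence $C_k\le(2+6/(\mathrm e\alpha))Gb_k\le3Gb_k/\alpha$. Apply Theorem 1. ∎

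The first term is exactly the bound of [1, Corollary 1], and the second is of lower order. For $\sigma>0$, we use the familiar linearly growing weights [18]:
$$a_k=k+1,\quad\gamma_k=1,\quad L_k=(k+1)^{\frac12+\alpha},\quad M_k=G(k+1)^\alpha,\quad b_k=(k+1)^{\frac12+3\alpha}. \tag{11}$$

**Corollary 2.** *If $\sigma>0$, the parameters (11) give, for every $k\ge0$,*
$$\mathbb E[F(x_k)]-F(x_*)\le\frac{2G^2}{\sigma(k+2)}+\frac{2\Psi(x_*)}{(k+1)(k+2)}+\frac{6G}{\alpha(k+1)^{\frac32-3\alpha}}.$$

*Proof.* Here $A_k=(k+1)(k+2)/2$ and $\mu_k\ge\sigma A_k$, so $B_k\le G^2(k+1)/\sigma$. As before, $C_k\le3Gb_k/\alpha$. ∎

## 4 Identification analysis

Throughout this section, $x_*$ is the unique solution of (1). The parameters are (10), or (11) with $\sigma>0$. Put
$$D=\partial\bar f(x_*)\cap\left(-\partial g(x_*)\right),\qquad d=\operatorname{diam}\partial\bar f(x_*),$$
where distances between subgradients are measured in $\|\cdot\|_*$. The set $D$ of dual solutions is nonempty and compact. We have $d=0$ exactly when $\bar f$ is differentiable at $x_*$.

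**Lemma 2.** *Almost surely, the following statements hold, with possibly random constants.*

- *(a) $x_k\to x_*$, $\ F(x_k)-F(x_*)=\mathrm o(\sqrt k\,r_k)$, and $\|y_k-x_{k-1}\|=\mathrm O(r_kk^{-\alpha}\ln k)$.*
- *(b) $\operatorname{dist}(s_k/A_k,D)\to0$ and $\operatorname{dist}(h_k,D)\to0$.*
- *(c) $\|h_i-h_j\|_*=\mathrm O(k^{-1/5})$, uniformly for $k-\sqrt k\le i,j\le k$.*
- *(d) $\limsup_k\varepsilon_k\le d$.*

*Proof.* (a) Apply (8) with $k=2^j$ and $t=j^2$, and use the Borel–Cantelli lemma and (6). This gives $V_k=\mathrm O(\sqrt k\ln^2k)$ under (10) and $V_k=\mathrm O(k\ln^2k)$ under (11). The claim about function values follows. Since $F$ is closed and convex with a unique minimizer, $x_k\to x_*$.

Under (10), inequality (9) gives $\|x_k^+-x_k\|=\mathrm O(\ln k)$. Under (11), it combines with strong convexity of $F$ to give $\|x_k^+-x_k\|=\mathrm O(k^{-1/2}\ln k)$. In both cases,
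$$\frac{\|y_k-x_{k-1}\|}{r_k}=\frac{a_k\|x_{k-1}^+-x_{k-1}\|}{L_k}=\mathrm O(k^{-\alpha}\ln k).$$

(b) Since $a_i/A_i\le2/(i+1)$, the martingale $\sum_i(a_i/A_i)(w_i-\bar w_i)$ is bounded in $L^2$. By Kronecker's lemma,
$$\frac{s_k}{A_k}-\frac1{A_k}\sum_{i=0}^ka_i\bar w_i\to0.$$
We have $\|\bar w_i\|_*\le G$, and $\operatorname{dist}(\bar w_i,\partial\bar f(x_*))\to0$ because $\partial\bar f$ has a closed graph. Hence $s_k/A_k$ is bounded, $h_{k+1}-s_k/A_k\to0$, and every cluster point $v$ of $s_k/A_k$ lies in the convex set $\partial\bar f(x_*)$. For each $x\in\operatorname{dom}g$,
$$\Delta_k\ge\langle s_k,x_*-x\rangle+A_k(g(x_*)-g(x))-\gamma_k\Psi(x).$$
Divide by $A_k$ and use $\Delta_k/A_k\to0$ and $\gamma_k/A_k\to0$. This gives $-v\in\partial g(x_*)$.

(c) The series $\sum_i\|w_i\|_*^2/(i+1)^{11/10}$ has finite expectation, so $\sum_{i\le k}\|w_i\|_*^2=\mathrm O(k^{11/10})$. By Cauchy–Schwarz, a sum of $\|w_i\|_*$ over $\mathrm O(\sqrt k)$ indices $i\le k$ is $\mathrm O(k^{4/5})$. Now use
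$$\frac{s_i}{A_i}-\frac{s_{i-1}}{A_{i-1}}=\frac{a_i}{A_i}\left(w_i-\frac{s_{i-1}}{A_{i-1}}\right)$$
and the fact that $[\,\cdot\,]_G$ is 2-Lipschitz in every norm.

(d) Both $\bar w_k$ and $h_k$ approach $\partial\bar f(x_*)$, and $\delta_k\to0$. By (4), $\limsup m_k\le d$. Since $b_k\uparrow\infty$ and $L_kM_k\ln(k+1)=\mathrm o(b_k)$, inequality (6) gives $\limsup Q_k/b_k\le d$. ∎

A small threshold does not by itself make $\nu_k$ small, because the correction may be cut off at radius $r_k$. The main step is to show that one large value of $\nu_k$ forces a long run of large values before it.

**Theorem 2.** *Almost surely, the pairs generated by (CQM) satisfy $x_k\to x_*$, $g(x_k)\to g(x_*)$, and*
$$\limsup_{k\to\infty}\operatorname{dist}(-p_k,D)\le2d.$$

*Proof.* Fix a trajectory on which Lemma 2 holds. The first two claims follow from (a) and continuity of $\bar f$. By (b), it suffices to prove $\limsup\nu_k\le2d$. Suppose instead that, for some $\tau>0$, infinitely many $k$ satisfy
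$$\nu_k\ge T:=2d+2\tau.$$
Take such a $k$, sufficiently large. Put $N=\lfloor\sqrt k\rfloor$, $J=\{k-N,\dots,k\}$, and $\omega=k^{-\alpha/2}\le1/3$. For all $i,j\in J$ we then have
$$2\varepsilon_i<2d+\tau,\qquad\|y_i-x_{i-1}\|\le\frac{\omega r_i}2,\qquad\|h_i-h_j\|_*\le\omega,\qquad r_i\le2r_j.$$
Call $i\in J$ *steep* if $\nu_i\ge2d+\tau$. For a steep index, (C3) gives $\|e_i\|\ge r_i/2$. By (C1), the increment $u_i=x_i-x_{i-1}$ then satisfies
$$\|u_i\|\le(1+\omega)\|e_i\|,\qquad\langle q_i,u_i\rangle\le-(1-\omega)\nu_i\|e_i\|. \tag{12}$$

**Comparison with later indices.** Let $j\in J$ with $j<k$, and suppose that $j+1,\dots,k$ are steep. Convexity of $g$ gives
$$\langle p_j,x_k-x_j\rangle\le g(x_k)-g(x_j)\le\sum_{i=j+1}^k\langle p_i,u_i\rangle.$$
Since $p_i-p_j=q_i-q_j-(h_i-h_j)$, it follows from (12) that
$$0\le\sum_{i=j+1}^k\|e_i\|\left(-(1-\omega)\nu_i+(1+\omega)(\nu_j+\omega)\right).$$
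Consequently,
$$\nu_j\ge(1-2\omega)\bar\nu_j-\omega,\qquad\text{where}\quad\bar\nu_j=\frac{\sum_{i=j+1}^k\nu_i\|e_i\|}{\sum_{i=j+1}^k\|e_i\|}. \tag{13}$$

**Backward induction.** We adapt the suffix averaging argument of Shamir and Zhang [19]. Put $\kappa=(2T+1)\omega$. For large $k$, we have $\kappa(1+4\ln k)\le\tau$. We claim that, for $j=k-1,\dots,k-N$, the indices $j+1,\dots,k$ are steep and
$$\bar\nu_j\ge T_j:=T-4\kappa\sum_{m=2}^{k-j}\frac1m.$$
This is true for $j=k-1$. If it is true for $j$, then (13) gives
$$\nu_j\ge T_j-\kappa\ge T-\tau,$$
so $j$ is steep. The weight of $\nu_j$ in $\bar\nu_{j-1}$ is at most $4/(k-j+1)$, because $\|e_j\|\le4\|e_i\|$ for $j\le i\le k$. Therefore
$$\bar\nu_{j-1}\ge T_j-\frac{4\kappa}{k-j+1}=T_{j-1},$$
which proves the claim.

**Total decrease.** By Lemma 2(b) and (c), some $v\in D$ satisfies $\|h_i-v\|_*\le\tau/4$ for all $i\in J$. The function
$$\psi(x)=g(x)-g(x_*)+\langle v,x-x_*\rangle$$
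satisfies $0\le\psi\le F-F(x_*)$. For every steep $i$, (12) gives
$$\psi(x_i)-\psi(x_{i-1})\le\langle q_i+v-h_i,u_i\rangle\le-\frac\tau3\|e_i\|\le-\frac\tau{12}r_{k-N}.$$
Summing over $i=k-N+1,\dots,k$ yields
$$F(x_{k-N})-F(x_*)\ge\frac\tau{12}Nr_{k-N}.$$
For large $k$, this contradicts Lemma 2(a). ∎

Following [20], a set $\mathcal M$ is *identifiable* for $g$ at $(x_*,p_*)$ if $x_k\in\mathcal M$ for all large $k$ whenever $(x_k,g(x_k),p_k)\to(x_*,g(x_*),p_*)$ with $p_k\in\partial g(x_k)$. If the convex function $g$ is $C^2$-partly smooth at $x_*$ relative to a manifold $\mathcal M$, and $p_*\in\operatorname{ri}\partial g(x_*)$, then $\mathcal M$ is identifiable [21, Theorem 5.3].

**Corollary 3.** *Let $\bar f$ be differentiable at $x_*$. Almost surely, $\operatorname{dist}(0,\partial F(x_k))\to0$, and every set identifiable for $g$ at $(x_*,-\nabla\bar f(x_*))$ contains $x_k$ for all large $k$. This applies in particular to the active manifold of a $C^2$-partly smooth $g$ with $-\nabla\bar f(x_*)\in\operatorname{ri}\partial g(x_*)$.*

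*Proof.* Here $d=0$ and $D=\{\nabla\bar f(x_*)\}$. Theorem 2 gives $p_k\to-\nabla\bar f(x_*)$. Since $\bar w_k\to\nabla\bar f(x_*)$, the subgradients $\bar w_k+p_k\in\partial F(x_k)$ tend to zero. ∎

For example, with nuclear norm regularization at a nondegenerate solution, the iterates eventually have exactly the rank of $x_*$. The method needs no knowledge of the manifold or of the nondegeneracy margin.

## 5 Application to $\ell_1$-regularization

From now on the norm is Euclidean, $\Psi(x)=\frac12\|x\|^2$, and $g(x)=\lambda\|x\|_1$ with $\lambda>0$. Superscripts $(i)$ denote coordinates. With the componentwise map $\operatorname{soft}(z,t)=\operatorname{sgn}(z)\max\{|z|-t,0\}$, the forecast and the proximal map are explicit:
$$x_k^+=-\frac{\operatorname{soft}(s_k,\lambda A_{k+1})}{\gamma_{k+1}},\qquad x(\eta)=\operatorname{soft}(y_k-\eta h_k,\eta\lambda). \tag{14}$$
In this setting we can allow a kink of $\bar f$ at the solution, as occurs for finite sums of hinge losses or absolute deviations.

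**Theorem 3.** *Let $x_*$ be unique, and run (CQM) with the parameters (10). If $|v^{(i)}|<\lambda$ for all $v\in D$, then almost surely $x_k^{(i)}=0$ for all large $k$. If this condition holds for every zero coordinate of $x_*$, then almost surely $\operatorname{sgn}x_k=\operatorname{sgn}x_*$ for all large $k$.*

*Proof.* By compactness of $D$ and Lemma 2(b), there is $\tau>0$ such that, for all large $k$,
$$|h_k^{(i)}|\le\lambda-\tau,\qquad|s_{k-1}^{(i)}|\le\lambda A_k.$$
Consider only such $k$. By (14), the $i$-th coordinate of the forecast vanishes, so $A_ky_k^{(i)}=A_{k-1}x_{k-1}^{(i)}$.

Suppose $x_k^{(i)}\ne0$. Then $\operatorname{sgn}(x_k^{(i)})\,q_k^{(i)}\ge\tau$, and $\tau\le\nu_k\le K:=\lambda\sqrt n+G$. By (C1), $y_k=x_k+\|e_k\|q_k/\nu_k$. Hence
$$A_k|x_k^{(i)}|\le A_{k-1}|x_{k-1}^{(i)}|-\frac\tau K\ell_k. \tag{15}$$
In particular, once the coordinate vanishes, it remains zero.

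If it never vanishes, (15) gives $\sum_k\ell_k<\infty$. Then (7) implies $Q_k=\mathrm O(M_k)=\mathrm o(b_k)$, so $\varepsilon_k\to0$. Since $\nu_k\ge\tau$, condition (C3) forces $\ell_k\ge L_k/2$ for all large $k$, a contradiction. The last claim follows from $x_k\to x_*$. ∎

For comparison with (RQM), let $\bar f$ be convex, differentiable, and Lipschitz. Assume that it is quadratic on a neighborhood $\mathcal U$ of the unique solution $x_*\ne0$. The Huber regression loss of [1] is quadratic near $x_*$ unless a residual at $x_*$ lies exactly at a breakpoint. We use the oracle
$$w(x,\xi)=\nabla\bar f(x)+\xi,\qquad\xi\sim\mathcal N(0,\mathrm{Id}).$$
The bound of [1, Theorem 1] is then $\mathrm O(1/\sqrt{k+1})$ exactly when, for some constant $K$,
$$\gamma_k+\sum_{j=0}^k\frac{a_j^2}{\gamma_j}\le\frac{KA_k}{\sqrt{k+1}},\qquad k\ge0. \tag{16}$$

**Theorem 4.** *On any such instance, run (RQM) with deterministic parameters satisfying (16).*

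- *(a) Almost surely, $\operatorname{supp}x_k\subseteq\operatorname{supp}x_{k+1}$ for all $k$. With positive probability, every $x_k$ with $k\ge1$ has full support.*
- *(b) Almost surely, $\operatorname{supp}x_k^+\ne\operatorname{supp}x_*$ for infinitely many $k$.*

*Proof.* Given $\mathcal F_{k-1}$, the point $x_k$ is known. Each coordinate of $x_k^+$ is then a soft-thresholded nondegenerate Gaussian variable, whose only atom is zero. Thus averaging almost surely cancels no nonzero coordinate of $x_k$. Also, $x_0=0$, and $x_0^+$ has full support with positive probability. This proves (a). We prove (b) in three steps.

**Consequences of (16).** We have $\sum_{j\le k}a_j^2\le K^2A_k^2/(k+1)$. Two applications of Cauchy–Schwarz give
$$A_k-A_j\le KA_k\sqrt{\frac{k-j}{k+1}}\quad(j\le k),\qquad A_k^2\le(k+1)\gamma_k\frac{KA_k}{\sqrt{k+1}}. \tag{17}$$
Hence $\gamma_k$ is of exact order $A_k/\sqrt{k+1}$, and both $a_k$ and $R_k$ are $\mathrm O(\gamma_k)$. By (9), $\sup_k\mathbb E\|x_k^+\|^2<\infty$.

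Put $c=1/(4K^2)$. By (17), $A_j\ge A_k/2$ for $(1-c)k\le j\le k$. Apply (8) with $t=k^{1/4}$. With probability at least $1-k^{-1/4}$, all these $j$ satisfy $F(x_j)-F(x_*)=\mathrm O(k^{-1/4})$. The Borel–Cantelli lemma along $k=\lfloor(1+c)^m\rfloor$ gives $x_k\to x_*$ almost surely.

By (14) and (17), a coordinate can have opposite nonzero signs in $x_{k-1}^+$ and $x_k^+$ only if $\|w_k\|>\lambda\sqrt{k+1}/K$. Almost surely this happens finitely often. So, if (b) fails, there are an index $k_0$ and a sign vector $u$ with support $\mathcal I=\operatorname{supp}x_*$ such that
$$\mathcal E=\{\operatorname{sgn}x_k^+=u\text{ and }x_k\in\mathcal U\text{ for all }k\ge k_0\}$$
has probability $2\pi_0>0$. We derive a contradiction.

**Reduction to small variance.** Put $\Lambda^2=\sup_k\mathbb E\|x_k^+\|^2/\pi_0$, and let $\Phi$ be the standard normal distribution function. Choose $\eta\in(0,1/4)$ so small that
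$$\vartheta:=\frac{2\Lambda}{\Phi^{-1}(1-\eta)}\quad\text{satisfies}\quad\vartheta^2<\frac1{32nK^2}. \tag{18}$$
By Lévy's zero-one law, for large $m\ge k_0$ the event $\mathcal E'=\{\mathbb P(\mathcal E|\mathcal F_m)\ge1-\eta\}$ has probability at least $\pi_0$. Fix such an $m$. By (17), we may also require $A_{j+1}\le2A_{j-1}$ for all $j>m$.

Starting from $(x_m,s_m)$, run an affine copy $(\tilde x_k,\tilde s_k)$ of (RQM) with the same noise. In this copy, replace $\nabla\bar f$ by its affine extension from $\mathcal U$. Replace the forecast by $z_k$, where
$$z_k^{(i)}=-\frac{\tilde s_k^{(i)}+\lambda A_{k+1}u^{(i)}}{\gamma_{k+1}}\quad(i\in\mathcal I),\qquad z_k^{(i)}=0\quad(i\notin\mathcal I).$$
On $\mathcal E$ we have $z_k=x_k^+$ for all $k\ge m$. Given $\mathcal F_m$, the copy is Gaussian with deterministic covariances.

Fix $k\ge m$ and $i\in\mathcal I$. On a part of $\mathcal E'$ of positive probability, $\mathbb E[\|x_k^+\|^2|\mathcal F_m]\le\Lambda^2$. There, $Y=u^{(i)}z_k^{(i)}$ satisfies
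$$\mathbb P(Y>2\Lambda|\mathcal F_m)\le\tfrac14+\eta<\tfrac12,\qquad\mathbb P(Y\le0|\mathcal F_m)\le\eta.$$
The first inequality bounds the conditional mean of $Y$ by $2\Lambda$. The second then bounds its conditional standard deviation by $\vartheta$. This standard deviation is deterministic, so the bound holds everywhere.

**Growth of the determinant.** Let $X_k$ and $S_k$ be the $\mathcal I$-coordinates of $A_k\tilde x_k$ and $\tilde s_k$, centered conditionally on $\mathcal F_m$. Their coordinates have standard deviations at most $\vartheta A_k$ and $\vartheta\gamma_{k+1}$, respectively. Let $\Gamma_k$ be the covariance matrix of $(X_k,S_k)$. Hadamard's inequality and $\gamma_{k+1}=\mathrm O(A_k)$ give
$$\ln\det\Gamma_k\le4n\ln A_k+\mathrm O(1). \tag{19}$$

With $H$ the $\mathcal I\times\mathcal I$ block of $\nabla^2\bar f(x_*)$, the centered recursion is
$$X_k=X_{k-1}-\frac{a_k}{\gamma_k}S_{k-1},\qquad S_k=S_{k-1}+\frac{a_k}{A_k}HX_k+a_k\xi_k^{\mathcal I}.$$
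Its linear part $T_k$ is a product of two shears, so $\det T_k=1$. Since $X_m=S_m=0$, the recursion also shows that $\Gamma_{m+2}$ is positive definite, and hence so is every later $\Gamma_k$.

Let $\mathbf e$ be a coordinate vector in the $S$-block. Then $T_k\Gamma_{k-1}T_k^\top\preceq\Gamma_k-a_k^2\mathbf e\mathbf e^\top$. For $k\ge m+3$, this gives
$$\frac{\det\Gamma_{k-1}}{\det\Gamma_k}\le1-a_k^2\,\mathbf e^\top\Gamma_k^{-1}\mathbf e\le1-\frac{a_k^2}{\mathbf e^\top\Gamma_k\mathbf e}\le\exp\left(-\frac{a_k^2}{\vartheta^2\gamma_{k+1}^2}\right).$$
By (16) and the choice of $m$,
$$\frac{a_j}{\gamma_{j+1}}\ge\frac{\sqrt j}{2K}\cdot\frac{a_j}{A_{j-1}}\ge\frac{\sqrt j}{2K}\ln\frac{A_j}{A_{j-1}},\qquad j>m.$$
Cauchy–Schwarz and $\sum_{j=m+3}^k1/j\le\ln k$ now yield
$$\ln\frac{\det\Gamma_k}{\det\Gamma_{m+2}}\ge\frac{\ln^2(A_k/A_{m+2})}{4K^2\vartheta^2\ln k}\ge\frac{1-\mathrm o(1)}{8K^2\vartheta^2}\ln A_k.$$
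The last step uses $A_k\ge\gamma_0\sqrt{k+1}/K$. By (18), this contradicts (19). ∎

In this setting, $s_k/A_{k+1}\to\nabla\bar f(x_*)$ almost surely, because $x_k\to x_*$ and the averaged noise is Gaussian with variance $\mathrm O(1/k)$. At a nondegenerate solution, the forecasts therefore eventually vanish outside $\operatorname{supp}x_*$. Theorem 4(b) then says that they delete a true coordinate infinitely often. In particular, they do not converge, since their limit would have to be $x_*$.

The extrapolated method of [6] also fails to identify the support with this oracle. A coordinate of its next iterate vanishes only if the newest noise coordinate falls into a previously determined interval of length $2\lambda$. This has conditional probability at most $2\Phi(\lambda)-1<1$, so almost surely every coordinate is nonzero infinitely often. On the same nondegenerate instances, (CQM) eventually has exactly the sign pattern of $x_*$ and satisfies the bound of Corollary 1.

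Our identification results are asymptotic, and we have neither bounded the identification time nor tested the method numerically. For a general regularizer and a loss with a kink at $x_*$, we prove only the bound $2d$ of Theorem 2. Whether it can be replaced by zero at the optimal individual rate remains open.
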